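# On the Price of Biased Compression without Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed gradient descent with a biased compressor can fail even when all workers share a minimizer. Beznosikov, Horváth, Richtárik and Safaryan showed this for Top-$k$ and restored linear convergence with error feedback. We determine how much a deterministic compressor must transmit to make error feedback unnecessary.

Let $\kappa$ be the condition number and $\rho=\frac{\kappa-1}{\kappa+1}$. Consider odd compressors that send $b$ bits naming a subspace of $\mathbb R^d$, and $k$ real coordinates in that subspace. For all $k<d$ and $\kappa>1$, the least sufficient $b$ is
$$-\log_2 \Pr\left[\mathrm{Beta}\left(\tfrac k2,\tfrac{d-k}2\right)\ge\rho^2\right],$$
up to an additive $O(\log d+\log\log(3\kappa))$. Below this value, *every* such compressor stalls on some quadratic problem, for every stepsize. For $k=o(d/\log d)$ and contractive compressors, oddness is not needed, and the threshold is $\log_2\frac{\kappa+1}{2\sqrt\kappa}$ bits per coordinate. When each worker is contacted only once, the same rate separates polynomial from exponential round complexity for all deterministic algorithms. Top-$k$ itself works exactly when $k>\rho^2d$.

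## 1 Introduction

When a model is trained on many machines, sending gradients often costs more than computing them, so gradients are compressed. We study the problem
$$\min_{x\in\mathbb R^d}\ f(x):=\sum_{i=1}^n p_if_i(x),\qquad p_i>0,\quad \sum_i p_i=1, \tag{1}$$
where worker $i$ holds $f_i$. We call (1) *admissible* if every $f_i$ is $L$-smooth and $\mu$-strongly convex, and all $f_i$ have the same minimizer $x^\star$. This is the over-parameterized regime $D=0$ of Beznosikov et al. (2023). It is the most favorable regime they consider, so lower bounds for it also hold for general heterogeneous data.

### 1.1 Distributed compressed gradient descent

The simplest method that uses a compressor $\mathcal C:\mathbb R^d\to\mathbb R^d$ is
$$x^{t+1}=x^t-\eta\sum_{i=1}^np_i\,\mathcal C(\nabla f_i(x^t)). \tag{DCGD}$$

For $n=1$ and a compressor with contraction parameter $\delta$, Beznosikov et al. prove the complexity $O(\delta\frac L\mu\log\frac1\epsilon)$. For $n>1$, their Examples 1 and 2 show that DCGD with Top-$k$, $k<d/2$, can diverge on admissible problems. They recover the single-node complexity by adding error feedback, which makes each worker store a vector between rounds.

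These examples do not tell us whether the fault lies with Top-$k$ or with all deterministic compression. The parameter $\delta$ cannot settle the matter. For instance, $\mathcal C(g)=Mg$ with $0\prec M\preceq I$ can have arbitrarily large $\delta$. Yet DCGD is then preconditioned gradient descent, which converges at every condition number. We must therefore rule out convergence for any reason, including reasons that the Euclidean norm does not detect.

### 1.2 Contributions

Throughout, $d\ge2$, $\kappa=L/\mu>1$, and
$$\rho:=\frac{\kappa-1}{\kappa+1},\qquad a:=\sqrt{1-\rho^2}=\frac{2\sqrt\kappa}{\kappa+1},\qquad R:=\log_2\frac1a .$$

**(a)** We find the exact range in which error feedback can be dropped for the contractive class and for Top-$k$ (Section 3).

**(b)** Our main result, Theorem 7, gives the trade-off between bits and real numbers for odd compressors. It is non-asymptotic, and its lower and upper bounds differ by logarithmically many bits. It implies that no odd sparsifier improves on the sparsity of Top-$k$ by more than a logarithmic factor.

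**(c)** When few real numbers are sent, we remove the oddness assumption and obtain the threshold of $R$ bits per coordinate (Theorem 9).

**(d)** For workers that participate once, we show that every deterministic algorithm needs exponentially many rounds at any rate below $R$ (Theorem 11).

| Compressors | DCGD stalls | DCGD converges linearly |
|---|---|---|
| $\mathbb B^3(\delta)$ | some member, if $\delta\rho^2\ge1$ | every member, if $\delta\rho^2<1$ |
| Top-$k$ | if $k\le\rho^2d$ | if $k>\rho^2d$ |
| Odd, $b$ bits and $k$ reals | **every** member, if $b<\log_2\frac1\Psi$ | some member, if $b\ge\log_2\frac{4d\ln(9d\sqrt\kappa)}\Psi$ |
| Deterministic and contractive, $b$ bits and $o(d/\log d)$ reals | **every** member, if $b\le(R-\varepsilon)d$ | some member, if $b\ge(R+\varepsilon)d$ |

**Table 1:** Thresholds on admissible problems. Here $\Psi$ is the Beta tail in (2). In the last row, $\kappa$ and $\varepsilon>0$ are fixed and $d$ is large.

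### 1.3 Related work

The closest result is Example 3 of Beznosikov et al. (2023), from which we take the idea of making messages cancel. It applies to general deterministic maps, but its workers have different minimizers, so their gradients are unconstrained. With a common minimizer, all gradients lie in an acute cone, and cancellation becomes a quantitative question. Karimireddy et al. (2019) gave earlier counterexamples for the sign compressor. Convergence under small relative bias is well understood (Ajalloeian and Stich, 2020), and our Theorem 6 is a routine argument of that kind.

The lower bounds of Huang et al. (2022) and the tight analyses of Berg Thomsen et al. (2025, 2026) concern the worst compressor in a class. Ours concern the best one. Safaryan et al. (2022) prove that a $b$-bit compressor has $1-1/\delta\ge4^{-b/d}$. This limits the compressors that Theorem 6 can certify, but it does not show that the others fail.

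For a single worker, $d+1$ quantized directions suffice for convergence (Magnússon et al., 2018), and Lin et al. (2022) give sharp contraction factors for quantized gradient descent with memory. With randomization, $O(\log d)$ bits and a norm give an unbiased estimate (Gandikota et al., 2021). We know of no earlier threshold for the convergence of DCGD that holds over all compressors with a given budget.

### 1.4 Basic notation and definitions

We write $\|\cdot\|$ for the Euclidean norm, $B$ for the closed unit ball, and $\angle$ for angles. As in Beznosikov et al., $\mathcal C\in\mathbb B^3(\delta)$ means
$$\mathrm E\|\mathcal C(g)-g\|^2\le(1-1/\delta)\|g\|^2\quad\text{for all } g.$$
We call $\mathcal C$ *contractive* if this holds for some $\delta$. Their other two classes reduce to this one by scaling.

A map is *odd* if $\mathcal C(-g)=-\mathcal C(g)$. It is *homogeneous* if $\mathcal C(sg)=s\,\mathcal C(g)$ for all $s>0$. Top-$k$ breaks ties in favor of smaller indices, so it has both properties. Compressors are deterministic except in Theorem 6.

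## 2 Compressors and Cancellation

### 2.1 Bits and real numbers

**Definition 1.** For $1\le k<d$, we write $\mathcal C\in\mathbb S(N,k)$ if the range of $\mathcal C$ lies in a union of $N$ linear subspaces of dimension $k$.

A message then consists of $b=\log_2N$ bits and $k$ real numbers. The encoder is arbitrary and need not even be measurable. Only the decoding of the real numbers is linear. Some restriction of this kind is needed, because one real number can encode an entire vector. The class includes the following examples.

**(a)** Every compressor with $k$-sparse outputs belongs to $\mathbb S(\binom dk,k)$, however it chooses the support and the values.

**(b)** Every quantizer that sends one of $N$ codewords and a scale factor belongs to $\mathbb S(N,1)$.

**Definition 2.** A compressor is *safe* if there are $\eta>0$ and $q<1$ such that DCGD satisfies $\mathrm E\|x^t-x^\star\|^2\le q^t\|x^0-x^\star\|^2$ on every admissible problem. It *stalls* if some admissible problem with quadratic $f_i$ has a point $x^0\ne x^\star$ with $\sum_ip_i\,\mathcal C(\nabla f_i(x^0))=0$.

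From such a point the server receives only zero aggregates, so neither a stepsize schedule nor momentum helps.

### 2.2 From cancellation to stalling

Replacing $f_i(x)$ by $sf_i(x/s)$ preserves the gradient values and divides $\mu$ and $L$ by $s$. In all lower bounds we may therefore assume $\mu=1-\rho$ and $L=1+\rho$.

**Lemma 3.** If $z\neq0$ and $\|g-z\|\le\rho\|z\|$, then $Az=g$ for some symmetric matrix $A$ with spectrum in $[1-\rho,1+\rho]$.

*Proof.* If $g=z$, take $A=I$. Otherwise, let $H$ be a reflection, or the identity, that maps $z/\|z\|$ to $(g-z)/\|g-z\|$. Take $A=I+\frac{\|g-z\|}{\|z\|}H$. ∎

**Definition 4.** Let $G(z):=\{g:\|g-z\|<\rho\|z\|\}$. We say that $\mathcal C$ *cancels* if $0\in\operatorname{conv}\mathcal C(G(z))$ for some $z\ne0$.

**Lemma 5.** If $\mathcal C$ cancels, then it stalls at any prescribed $x^0$ on a problem with at most $d+1$ workers. If $\mathcal C$ is also homogeneous or takes values in $\mathbb Q^d$, then it stalls with uniform weights $p_i=1/n$ for some $n$.

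*Proof.* By Carathéodory's theorem, $\sum_ip_i\,\mathcal C(g_i)=0$ for a convex combination involving at most $d+1$ points $g_i\in G(z)$. Take $A_i$ from Lemma 3, and set
$$x^\star=x^0-z,\qquad f_i(x)=\tfrac12\langle A_i(x-x^\star),x-x^\star\rangle .$$
Then $\nabla f_i(x^0)=g_i$, which proves the first claim.

If the vectors $\mathcal C(g_i)$ are rational, the weights can be chosen rational, and we replicate workers. If $\mathcal C$ is homogeneous, put $n_i=\lceil Mp_i\rceil$ and $g_i'=(Mp_i/n_i)g_i$. For large $M$, all $g_i'$ lie in the open set $G(z)$, and $\sum_in_i\,\mathcal C(g_i')=0$. We then use $n_i$ workers with gradient $g_i'$. ∎

## 3 DCGD with Contractive Compressors

### 3.1 Complexity theory

**Theorem 6.** Let $\mathcal C\in\mathbb B^3(\delta)$ with $\delta\rho^2<1$, and put $\gamma=1-\frac1a\sqrt{1-1/\delta}>0$. If $0<\eta\le\frac\gamma{4L}$, then on every admissible problem
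$$\mathrm E\|x^t-x^\star\|^2\le(1-\eta\gamma\mu)^t\|x^0-x^\star\|^2 .$$

### 3.2 The condition is exact

In the examples below, $x^\star=0$, $x^0=z$, and the weights are uniform. Lemma 3 supplies the quadratics.

**Example 1 (the class $\mathbb B^3$).** Let $\delta\rho^2\ge1$, $z=e_1$ and $g^\pm=a^2e_1\pm a\rho e_2$. Then $\|g^\pm-z\|=\rho$. Set $\mathcal C(g^\pm)=\pm a\rho e_2$, and let $\mathcal C$ be the identity elsewhere. The relative squared error is at most $a^2\le1-1/\delta$, and the two messages sum to zero.

**Example 2 (Top-$k$ stalls).** Let $k\le\rho^2d$, and take
$$z=(\mathbf 0_k,\mathbf 1_{d-k}),\qquad g^\pm=\tfrac{d-k}d(\pm\mathbf 1_k,\mathbf 1_{d-k}).$$
Then $\|g^\pm-z\|^2=\frac kd\|z\|^2$, and the two messages sum to zero. Since Top-$k$ belongs to $\mathbb B^3(d/k)$, it is safe if and only if $k>\rho^2d$.

**Example 3 (Top-$k$ diverges).** Let $k\le\rho^2d-3$ and $r=d-k$. Let $z$ be the indicator vector of a set $S$ of size $r+1$. For $j\in S$, $\sigma=\pm1$ and $h>1$, let $u^{j,\sigma}$ equal $1$ on $S\setminus\{j\}$, $-h$ at $j$, and $\sigma h$ outside $S$. As $h\downarrow1$,
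$$\cos^2\angle(u^{j,\sigma},z)\to\frac{(r-1)^2}{d(r+1)}>\frac{r-3}d\ge1-\rho^2 .$$
Hence, for $h$ near $1$, the projection $su^{j,\sigma}$ of $z$ onto $u^{j,\sigma}$ lies in $G(z)$. The factor $s>0$ does not depend on $j$ or $\sigma$.

Assign these gradients to $2(r+1)$ workers. Top-$k$ keeps exactly the entries of magnitude $sh$, so the average message is $-\frac{sh}{r+1}z$. By homogeneity,
$$x^t=\left(1+\frac{\eta sh}{r+1}\right)^tz .$$
Exponential divergence thus begins within three coordinates of the threshold.

## 4 Failure of DCGD with Arbitrary Compressors

### 4.1 The trade-off between bits and real numbers

Let $u$ be uniform on the unit sphere, and let $P$ be an orthogonal projection of rank $k$. Define
$$\Psi:=\Pr[\|Pu\|\ge\rho]=\Pr\left[\mathrm{Beta}\left(\tfrac k2,\tfrac{d-k}2\right)\ge\rho^2\right]. \tag{2}$$

**Theorem 7 (Threshold for odd compressors).** Let $1\le k<d$.

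**(i)** If $N<1/\Psi$, then every odd $\mathcal C\in\mathbb S(N,k)$ cancels, and hence stalls.

**(ii)** If $N\ge3d\ln(9d\sqrt\kappa)/\Psi$, then some odd homogeneous $\mathcal C\in\mathbb S(N,k)$ is safe.

Suppose that $\kappa$ is fixed and $k/d\to s<1$. Laplace's method applied to (4) below shows that the least number of bits satisfies
$$\boxed{\ \frac bd\ \longrightarrow\ \frac s2\log_2\frac s{\rho^2}+\frac{1-s}2\log_2\frac{1-s}{1-\rho^2}\quad\text{if } s<\rho^2,\ }$$
and $b/d\to0$ otherwise. At $s=0$ the limit is $R$. For example, at $\kappa=100$ the best codebook needs about $2.34$ bits per coordinate, while Top-$k$ must keep more than $96\%$ of the entries. With error feedback, Top-1 suffices.

The proof of (i) does not assume any Lyapunov function. If messages never cancel, then all messages available at a point $z$ lie in an open half-space. The normals of these half-spaces can be chosen as an odd continuous vector field. The waist inequality then produces a gradient for which none of the $N$ subspaces contains a usable message.

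### 4.2 Sparsifiers

**Corollary 8.** Every odd compressor with $k$-sparse outputs, $k<d$, stalls if
$$\rho^2>\frac kd\left(4+3\ln\frac dk\right)\qquad\text{or}\qquad\kappa\ge4\left(\frac{ed}{d-k}\right)^3 .$$

The first condition shows that Top-$k$ is optimal up to a logarithmic factor. The second shows that no odd rule can discard even one coordinate once $\kappa\ge81d^3$, however it modifies the remaining ones.

### 4.3 Compressors without symmetry

For $0<\tau\le\rho$, put
$$R_\tau:=-\log_2\left(a+\frac{4\rho\tau}a\right)=R-\log_2\left(1+(\kappa-\kappa^{-1})\tau\right).$$

**Theorem 9 (Threshold without oddness).** There is an absolute constant $c_0$ with the following property. Suppose that $\tau:=\sqrt{\ln(4d+4)/d}\le\rho$ and
$$\log_2N+c_0k\log_2d<dR_\tau .$$
Then every contractive $\mathcal C\in\mathbb S(N,k)$ cancels, and hence stalls.

The bound does not depend on $\delta$. For fixed $\kappa$, avoiding a stall requires
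$$b\ge dR-O\left(\sqrt{d\log d}+k\log d\right).$$
Theorem 7(ii) matches the leading term when $k=o(d/\log d)$. In particular, in high dimension, every deterministic contractive scheme with one bit per coordinate and a scale factor stalls if $\kappa>7+4\sqrt3$.

### 4.4 Stalling cannot be replaced by divergence

In view of Example 3, one might expect every compressor far below the threshold to diverge on some problem. This is false.

**Proposition 10.** Let $\mathcal C(g)=g_je_j$, where $j$ is the first index with $|g_j|\ge\frac a{2\sqrt d}\|g\|$. Then $\mathcal C$ is odd and belongs to $\mathbb S(d,1)\cap\mathbb B^3(4d/a^2)$. If $0<\eta\le\frac a{2L}$, the iterates of DCGD are bounded on every admissible problem.

Theorems 7 and 9 concern one deterministic compressor shared by all workers and rounds. They exclude convergence guarantees from a prescribed starting point and make no claim about random initialization. We have not determined the threshold for non-odd compressors when $k$ is proportional to $d$, or whether the logarithm in Corollary 8 is necessary.

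## 5 Workers That Participate Once

Error feedback is unavailable when workers never return. In this setting we allow the server to be arbitrary.

Let $f_1,\dots,f_K$ be $L$-smooth and $\mu$-strongly convex, with a common minimizer $x^\star\in B$. In round $t$, the server chooses a point $x^t$ and an encoder $\phi_t:\mathbb R^d\to\{0,1\}^b$, both as deterministic functions of the earlier messages. It then receives $\phi_t(\nabla f_t(x^t))$. After $K$ rounds it outputs $\hat x$. The trivial output $\hat x=0$ has error at most $1$.

**Theorem 11 (Threshold for all deterministic algorithms).**

**(i)** Let $0<\tau\le\rho$, $b<dR_\tau$ and $2K+1<e^{\tau^2d}$. For every algorithm there are quadratics $f_1,\dots,f_K$ as above for which $\|\hat x-x^\star\|\ge1-\tau^2$.

**(ii)** Let $b\ge dR+\log_2\left(16d^2\ln(9d\sqrt\kappa)\right)$ and $0<\epsilon<1$. Some algorithm guarantees $\|\hat x-x^\star\|\le\epsilon$ after $\lceil8d^2\kappa\ln\frac1\epsilon\rceil$ rounds.

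Since $R_\tau\to R$ as $\tau\to0$, halving the error takes $e^{\Omega(d)}$ rounds at every fixed rate below $R$. This holds even though the server may redesign the compressor in every round.

# Appendix

## A Basic Facts and Inequalities

### A.1 Smoothness and strong convexity

Let $z=x-x^\star$ and $g=\nabla f_i(x)$, where $\nabla f_i(x^\star)=0$. The standard inequalities (Nesterov, 2004, Section 2.1) give
$$\langle g,z\rangle\ge\frac{\mu L\|z\|^2+\|g\|^2}{\mu+L}\ge a\|g\|\|z\|,\qquad\langle g,z\rangle\ge\max\left\{\mu\|z\|^2,\frac{\|g\|^2}L\right\}. \tag{3}$$
We also use $\|g\|\le L\|z\|$ and $a\ge\kappa^{-1/2}$.

### A.2 Random projections

Let $u$ be uniform on the sphere, let $V$ be a $k$-dimensional subspace, and let $0\le\varphi\le\pi/2$. Then
$$T(\varphi):=\Pr[\angle(u,V)\le\varphi]=\frac{\int_0^\varphi\sin^{d-k-1}\omega\,\cos^{k-1}\omega\,d\omega}{\int_0^{\pi/2}\sin^{d-k-1}\omega\,\cos^{k-1}\omega\,d\omega}, \tag{4}$$
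and $\Psi=T(\arccos\rho)$. If $s=k/d<\rho^2$, Lemma 2.2 of Dasgupta and Gupta (2003) gives
$$\Psi^{2/d}\le\left(\frac{\rho^2}s\right)^s\left(\frac{1-\rho^2}{1-s}\right)^{1-s}. \tag{5}$$

### A.3 The waist inequality for odd maps

We use the following form of the waist theorem of Gromov (2003).

**Fact A** (Akopyan and Karasev, 2020, Theorem 4.1). Let $k\le d-1$, and let $F:S^{d-1}\to\mathbb R^k$ be odd and continuous. For every $\theta>0$, the angular $\theta$-neighborhood of $F^{-1}(0)$ has at least the measure of the $\theta$-neighborhood of a great sphere $S^{d-1-k}$.

The angle between $u$ and $\ker P$ is $\arcsin\|Pu\|$. Hence, for $\theta<\pi/2$, the points at angle greater than $\theta$ from $F^{-1}(0)$ have normalized measure at most $\Pr[\|Pu\|\ge\sin\theta]$.

### A.4 Half-space containers

**Fact B** (Braverman et al., 2019, Theorem 2.6). Let $U\subset\mathbb R^k$ be finite and $0<\varepsilon\le\frac12$. There is a family of $(k/\varepsilon)^{O(k)}$ subsets of $U$ such that, for every half-space $H$, some member contains $H\cap U$ and at most $\varepsilon|U|$ other points.

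We need a weighted form. For every finitely supported probability measure $\nu$ on $\mathbb R^k$, there are $((k+1)/\varepsilon)^{O(k)}$ sets such that every closed half-space $H$ contains one of measure at least $\nu(H)-\varepsilon$.

To obtain it, approximate the weights by rationals and replace each atom by a proportional number of points stacked along an extra coordinate. Apply Fact B with error $\varepsilon/2$ to the half-spaces that ignore this coordinate. For each container, take the atoms whose stacks are not entirely inside it. A container for the complement of $H$ yields the required subset of $H$.

### A.5 A separation lemma

The next proof adapts the Brunn–Minkowski approach to concentration of Arias-de-Reyna, Ball and Villa (1998).

**Lemma 12.** Let $m\in\mathbb R^d$ and $0<\tau\le\rho$. Let $E\subset m+B$ be measurable with $\operatorname{vol}E\ge2e^{-\tau^2d}\operatorname{vol}B$. Then
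$$F(E):=\{g\in m+aB:\ \|g-z\|\ge\rho\|z\|-\rho\tau^2\ \text{ for all } z\in E\}$$
has volume at most $2^{-dR_\tau}\operatorname{vol}(aB)$.

*Proof.* We may assume that $F=F(E)$ is nonempty. Let $E'=\{z\in E:\|z\|\ge1-\tau^2\}$. Since $(1-\tau^2)^d\le e^{-\tau^2d}$,
$$(\operatorname{vol}E'/\operatorname{vol}B)^{1/d}\ge e^{-\tau^2}\ge1-\tau^2 .$$
For $z\in E'$ and $g\in F$ we have $\|g-z\|^2\ge\rho^2(1-4\tau^2)$. With $\lambda=\tau/\rho\in(0,1]$, it follows that
$$\begin{aligned}\|(1-\lambda)z+\lambda g-m\|^2&=(1-\lambda)\|z-m\|^2+\lambda\|g-m\|^2-\lambda(1-\lambda)\|g-z\|^2\\&\le1-2\lambda\rho^2+\lambda^2\rho^2+4\lambda\rho^2\tau^2 .\end{aligned}$$
Put $v=(\operatorname{vol}F/\operatorname{vol}B)^{1/d}$. Apply the Brunn–Minkowski inequality to $(1-\lambda)E'+\lambda F$ and use $\sqrt{1+x}\le1+x/2$. This gives
$$(1-\lambda)(1-\tau^2)+\lambda v\le1-\lambda\rho^2+\tfrac12\lambda^2\rho^2+2\lambda\rho^2\tau^2 .$$
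Therefore
$$v\le a^2+\tfrac12\lambda\rho^2+2\rho^2\tau^2+\tau^2/\lambda\le a^2+4\rho\tau,$$
that is, $v/a\le2^{-R_\tau}$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 6

Condition on $x^t$, and let $z=x^t-x^\star$ and $g=\nabla f_i(x^t)$. By (3),
$$\mathrm E\langle\mathcal C(g),z\rangle\ge\langle g,z\rangle-\sqrt{1-1/\delta}\,\|g\|\|z\|\ge\gamma\langle g,z\rangle,$$
and $\mathrm E\|\mathcal C(g)\|^2\le4\|g\|^2\le4L\langle g,z\rangle$. Hence
$$\mathrm E\|z-\eta\,\mathcal C(g)\|^2\le\|z\|^2-\eta(2\gamma-4\eta L)\langle g,z\rangle\le(1-\eta\gamma\mu)\|z\|^2 .$$
The vector $x^{t+1}-x^\star$ is a convex combination of the vectors $z-\eta\,\mathcal C(\nabla f_i(x^t))$, so it satisfies the same bound. ∎

## C Proofs for Section 4

For $\mathcal C\in\mathbb S(N,k)$, let $V_1,\dots,V_N$ be the subspaces and $P_1,\dots,P_N$ their orthogonal projections.

### C.1 Proof of Theorem 7(i)

Suppose that $\mathcal C$ does not cancel. By continuity, there are angles $0<\theta_1<\theta_2<\arcsin\rho$ with
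$$N\Pr[\|Pu\|\ge\sin\theta_1]<1. \tag{6}$$
Choose a finite set $U=-U\subset S^{d-1}$ such that every unit vector is within angle $\theta_2-\theta_1$ of $U$. For a unit vector $z$, put
$$\Lambda(z)=\{au:\ u\in U,\ \angle(u,z)\le\theta_2\}.$$
Since $\cos\theta_2>a$, each such point satisfies $\|au-z\|^2<1-a^2=\rho^2$. Thus $\Lambda(z)\subset G(z)$.

*Step 1: an odd separating field.* The set $\mathcal C(\Lambda(z))$ is finite and its convex hull misses the origin. So some vector $y_z$ has a positive inner product with each of its elements.

Because $U$ is finite, $\Lambda(z')\subset\Lambda(z)$ for all $z'$ near $z$. Hence $y_z$ also works in a neighborhood of $z$. A partition of unity gives a continuous map $y_0:S^{d-1}\to\mathbb R^d$ with $\langle y_0(z),\mathcal C(g)\rangle>0$ for all $g\in\Lambda(z)$.

Set $y(z)=y_0(z)-y_0(-z)$, which is odd and continuous. Since $\Lambda(-z)=-\Lambda(z)$ and $\mathcal C$ is odd,
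$$\langle y(z),\mathcal C(g)\rangle=\langle y_0(z),\mathcal C(g)\rangle+\langle y_0(-z),\mathcal C(-g)\rangle>0\qquad\text{for all } g\in\Lambda(z). \tag{7}$$

*Step 2: a gradient with no usable message.* Let $Z_j=\{z\in S^{d-1}:P_jy(z)=0\}$. Apply Fact A to each odd map $P_jy:S^{d-1}\to V_j$. By (6) and a union bound, some unit vector is within angle $\theta_1$ of every $Z_j$. Hence some $u\in U$ is within angle $\theta_2$ of every $Z_j$.

Choose $j$ with $\mathcal C(au)\in V_j$, and then $z\in Z_j$ with $\angle(u,z)\le\theta_2$. Now $au\in\Lambda(z)$, but $y(z)\perp V_j$. This contradicts (7). ∎

### C.2 Proof of Theorem 7(ii)

We use a standard random covering. Let $\varphi=\arccos\rho$, so that $\varphi\ge\sin\varphi=a\ge\kappa^{-1/2}$.

For $0\le\lambda\le1$ and $0\le\omega\le\pi/2$, we have $\sin\lambda\omega\ge\lambda\sin\omega$ and $\cos\lambda\omega\ge\cos\omega$. A change of variables in (4) therefore gives $T(\lambda\varphi)\ge\lambda^{d-k}T(\varphi)$. In particular,
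$$T\left((1-\tfrac1d)\varphi\right)\ge(1-\tfrac1d)^{d-1}\Psi\ge\Psi/e .$$

The sphere has a net of angular radius $\varphi/(2d)$ with at most $(1+8d/\varphi)^d\le(9d\sqrt\kappa)^d$ points. Draw $N$ independent uniformly random subspaces of dimension $k$. A fixed net point is farther than $(1-\frac1d)\varphi$ from all of them with probability at most
$$e^{-N\Psi/e}<(9d\sqrt\kappa)^{-d}.$$
So there are subspaces $V_1,\dots,V_N$ with
$$\min_j\angle(g,V_j)\le\varphi':=\left(1-\tfrac1{2d}\right)\varphi\qquad\text{for all } g\ne0. \tag{8}$$

Let $\mathcal C(g)=P_jg$, where $j$ is the first index maximizing $\|P_jg\|$. This map is odd and homogeneous. It belongs to $\mathbb B^3(\delta)$ with $1/\delta=\cos^2\varphi'>\rho^2$, so it is safe by Theorem 6. ∎

### C.3 Proof of Corollary 8

Put $s=k/d$, $w=\rho^2$ and $N=\binom dk$. Both hypotheses imply $w>s$; for the second, use $1-w<4/\kappa\le((1-s)/e)^3$. By (5) and $N\le s^{-k}(1-s)^{-(d-k)}$,
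$$\tfrac2d\ln(N\Psi)\le Q:=s\ln w+(1-s)\ln(1-w)+3s\ln\tfrac1s+3(1-s)\ln\tfrac1{1-s}.$$
Applying $\ln x\le x-1$ to the first, second and fourth terms gives
$$Q\le-w+s\left(4+3\ln\tfrac1s\right).$$
Using $\ln w\le0$ and $s\ln\frac1s\le1-s$ instead gives
$$Q\le(1-s)\ln\frac{e^3(1-w)}{(1-s)^3}.$$
Under either hypothesis $Q<0$, so Theorem 7(i) applies. ∎

### C.4 Proof of Theorem 9

Suppose that $\mathcal C\in\mathbb B^3(\delta)$ does not cancel. Take a lattice $\Lambda$ such that every point of $\mathbb R^d$ is within distance $\rho\tau^2<1$ of it. For each $z$, strict separation gives a vector $y(z)$ with
$$\langle y(z),\mathcal C(g)\rangle>0\qquad\text{for all } g\in\Lambda\cap G(z). \tag{9}$$
We choose $y(z)$ as a function of the finite set $\Lambda\cap G(z)$, with $y(z)=0$ if that set is empty. Then $y$ is Borel and takes finitely many values on bounded sets.

Let $H_v=\{z:\langle y(z),v\rangle>0\}$, and let $\nu_m$ be the uniform distribution on $m+B$. For fixed $v$, the map $m\mapsto\nu_m(H_v)$ is continuous.

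*Step 1: a center.* We claim that some $m$ satisfies
$$\nu_m(H_v)\le\frac d{d+1}\qquad\text{for all } v\in\mathbb R^d. \tag{10}$$
This analogue of the centerpoint theorem takes the place of oddness.

Expanding the contraction inequality gives, for $g\neq0$,
$$2\langle\mathcal C(g),g\rangle\ge\|\mathcal C(g)\|^2+\|g\|^2/\delta\ge2\|\mathcal C(g)\|\|g\|/\sqrt\delta,$$
and the first inequality shows that $\mathcal C(g)\ne0$.

Fix $M>1+\max\{2/\rho,\sqrt\delta\}$. If $\|m\|=M$, choose $g\in\Lambda$ with $\|g-m\|\le1$. Every $z\in m+B$ satisfies $\|g-z\|\le2<\rho\|z\|$, so $\nu_m(H_{\mathcal C(g)})=1$ by (9). Moreover,
$$\langle\mathcal C(g),m\rangle\ge\|\mathcal C(g)\|\left(\frac{M-1}{\sqrt\delta}-1\right)>0 .$$

Call $v$ *good at* $m\in MB$ if $\nu_m(H_v)>\frac d{d+1}$ and, when $\|m\|=M$, also $\langle v,m\rangle>0$. If the claim is false, every $m\in MB$ has a good vector. The set on which a fixed vector is good is relatively open in $MB$. A partition of unity therefore gives a continuous field $W$ on $MB$ such that $W(m)$ is a convex combination of vectors good at $m$.

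On the boundary we have $\langle W(m),m\rangle>0$. By Brouwer's theorem, $W$ vanishes at some $m$. By Carathéodory's theorem, $0$ is then a convex combination of at most $d+1$ vectors $v_i$ that are good at $m$.

Each $H_{v_i}$ has $\nu_m$-measure greater than $\frac d{d+1}$, so these sets share a point $z$. Taking the inner product of the convex combination with $y(z)$ gives $0>0$. This proves (10).

*Step 2: a short list of large sets.* Fix $m$ as in (10). For $v\in V_j$, the set
$$(m+B)\setminus H_v=\{z\in m+B:\langle P_jy(z),v\rangle\le0\}$$
has $\nu_m$-measure at least $\frac1{d+1}$.

For each $j$, apply the weighted form of Fact B to the law of $P_jy(z)$ under $\nu_m$, with $\varepsilon=\frac1{2d+2}$. Pull the resulting sets back to $m+B$ and discard those of measure below $\varepsilon$. We obtain a list of at most $Nd^{c_0k}$ sets, each of measure at least $\frac1{2d+2}=2e^{-\tau^2d}$. For every $v\in\bigcup_jV_j$, some listed set is disjoint from $H_v$.

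*Step 3: counting volume.* Let $w\in m+aB$. Choose $g\in\Lambda$ with $\|g-w\|\le\rho\tau^2$, and a listed set $E$ disjoint from $H_{\mathcal C(g)}$. By (9), $g\notin G(z)$ for every $z\in E$. Hence $\|w-z\|\ge\rho\|z\|-\rho\tau^2$ for all $z\in E$, which means $w\in F(E)$.

The sets $F(E)$ therefore cover $m+aB$. Lemma 12 gives $Nd^{c_0k}2^{-dR_\tau}\ge1$, contrary to the hypothesis. ∎

### C.5 Proof of Proposition 10

The index $j$ exists because $\max_j|g_j|\ge\|g\|/\sqrt d$. Oddness and the class memberships follow from the definition.

Assume $x^\star=0$, and write $x_{>j}=(x_{j+1},\dots,x_d)$. Suppose that a worker with gradient $g$ at $x$ sends coordinate $j$. The first $j-1$ coordinates of $g$ have norm at most $\frac a2\|g\|$, so (3) gives
$$g_jx_j\ge\|g\|\left(\tfrac a2\|x\|-\|x_{>j}\|\right).$$

If $\|x_{>j}\|\le\frac a4\|x\|$, then $g_jx_j\ge\frac a4\|g\|\|x\|\ge\frac a{4L}g_j^2$. Since $\eta\le\frac a{2L}$, this implies $|x_j-\eta g_j|\le|x_j|$. Otherwise,
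$$|x_j-\eta g_j|\le(1+\eta L)\|x\|\le\tfrac6a\|x_{>j}\|.$$

The new $j$th coordinate is a convex combination of such values and of $x_j$ itself. Hence
$$|x_j^{t+1}|\le\max\left\{|x^t_j|,\ \tfrac6a\|x^t_{>j}\|\right\}.$$
Downward induction from $j=d$ shows that every coordinate stays bounded. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 11(i)

We fix the transcript first and choose the problem afterwards.

In round $t$, the $2^b$ preimages under $\phi_t$ partition $x^t+aB$. One part, call it $F_t$, has outer volume at least $2^{-b}\operatorname{vol}(aB)$. Answer with the corresponding message. This determines all queries and the output $\hat x$.

Define the closed set
$$E_t=\{z\in x^t+B:\ F_t\cap G(z)=\emptyset\}.$$
In the notation of Lemma 12 with $m=x^t$, we have $F_t\subset F(E_t)$. Since $b<dR_\tau$, that lemma forces $\operatorname{vol}E_t<2e^{-\tau^2d}\operatorname{vol}B$.

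Draw $x^\star$ uniformly from $B$. Each event $x^t-x^\star\in E_t$ has probability below $2e^{-\tau^2d}$. The event $\|\hat x-x^\star\|<1-\tau^2$ has probability at most $e^{-\tau^2d}$. Since $2K+1<e^{\tau^2d}$, some $x^\star$ avoids all of these events.

For this $x^\star$ and each $t$, choose $g_t\in F_t\cap G(x^t-x^\star)$. Lemma 3 gives an $L$-smooth, $\mu$-strongly convex quadratic $f_t$ with minimizer $x^\star$ and $\nabla f_t(x^t)=g_t$. By induction on $t$, the algorithm produces exactly the fixed transcript on these functions. ∎

### D.2 Proof of Theorem 11(ii)

Take $k=1$ and $\varphi=\arccos\rho$. By (4),
$$\Psi\ge\frac2\pi\int_0^\varphi\sin^{d-2}\omega\,\cos\omega\,d\omega\ge\frac{a^d}{2d}.$$
So (8) holds with at most $8d^2\ln(9d\sqrt\kappa)\,2^{dR}$ lines. Their unit vectors, taken with both signs, can be indexed by $b$ bits.

Worker $t$ sends the codeword $v_t$ closest in angle to its gradient, or any codeword if the gradient is zero. Let $z=x^t-x^\star$. By (3), a nonzero gradient is within angle $\frac\pi2-\varphi$ of $z$. Together with (8), this gives
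$$\langle v_t,z\rangle\ge\gamma\|z\|,\qquad\gamma:=\sin\frac\varphi{2d}\in\left[\frac1{2d\sqrt\kappa},\frac1{\sqrt2}\right].$$

Set $x^1=0$, $r_t=(1-\gamma^2)^{(t-1)/2}$ and $x^{t+1}=x^t-\gamma r_tv_t$. If $\|z\|\le r_t$, then
$$\|x^{t+1}-x^\star\|^2\le\|z\|^2-2\gamma^2r_t\|z\|+\gamma^2r_t^2\le\max\{\gamma^2,1-\gamma^2\}\,r_t^2=r_{t+1}^2 .$$
The second inequality holds because the middle expression is convex in $\|z\|\in[0,r_t]$. By induction, $\hat x=x^{K+1}$ has error at most $e^{-K/(8d^2\kappa)}$. ∎

## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- A. Akopyan and R. Karasev. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. *Geometric Aspects of Functional Analysis*, 2020. arXiv:1808.07350.
- J. Arias-de-Reyna, K. Ball and R. Villa. Concentration of the distance in finite dimensional normed spaces. *Mathematika*, 1998.
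- D. Berg Thomsen, A. Taylor and A. Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.
- D. Berg Thomsen, A. Taylor and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
- A. Beznosikov, S. Horváth, P. Richtárik and M. Safaryan. On biased compression for distributed learning. *JMLR* 24, 2023. arXiv:2002.12410.
- M. Braverman, G. Kol, S. Moran and R. R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.
- S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.
- V. Gandikota, D. Kane, R. K. Maity and A. Mazumdar. vqSGD: Vector quantized stochastic gradient descent. *AISTATS*, 2021.
- M. Gromov. Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis*, 2003.
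- X. Huang, Y. Chen, W. Yin and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665, 2022.
- S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- C.-Y. Lin, V. Kostina and B. Hassibi. Differentially quantized gradient methods. *IEEE Transactions on Information Theory*, 2022.
- S. Magnússon, C. Enyioha, N. Li, C. Fischione and V. Tarokh. Convergence of limited communication gradient methods. *IEEE Transactions on Automatic Control*, 2018.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- M. Safaryan, E. Shulgin and P. Richtárik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. *Information and Inference*, 2022.
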